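# Learning Noisy Halfspaces from a Fixed Number of Labels per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of halfspaces under Massart noise of rate at most $\eta\le 1/2$ when each example carries $k$ independent labels. For $k=1$, efficient statistical query algorithms cannot improve on error $\eta$, however small the Bayes error $\mathrm{OPT}$ is. We show that two labels give error $\mathrm{OPT}(1-\mathrm{OPT})/(1-\eta)+\epsilon\le 2\,\mathrm{OPT}+\epsilon$ in polynomial time. For every $k$, we identify the best efficient error as the value of a one-dimensional moment problem. A polynomial-time algorithm attains this value, and no efficient statistical query algorithm does better. The optimal approximation ratio and excess error are expressed through Chebyshev polynomials. We also show that two labels suffice to learn arbitrary probabilistic decision lists.

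## 1. INTRODUCTION

Training sets in which each example is judged by two or three annotators arise in medical imaging, language annotation and content moderation. The chance of a wrong label varies between examples, and its dependence on the example is rarely known. The noise model of Sloan (1988) and Massart and Nédélec (2006) allows this chance to be any function bounded by $\eta$. At $\eta=1/2$, it assumes only that the Bayes classifier belongs to the target class.

For halfspaces with one label per example, the problem is well understood. Diakonikolas, Gouleakis and Tzamos (2019) obtained error $\eta+\epsilon$ in polynomial time under every distribution, and Chen et al. (2020) did so with a halfspace as output. The Bayes error $\mathrm{OPT}$ can be far below $\eta$, which raised the question of a guarantee relative to $\mathrm{OPT}$. Diakonikolas and Kane (2022) showed that efficient statistical query algorithms incur error $\Omega(\eta)$ even when $\mathrm{OPT}$ tends to zero. Nasser and Tiegel (2022) sharpened this to $\eta$, and Diakonikolas, Kane, Manurangsi and Ren (2022) proved the $\Omega(\eta)$ bound under a lattice assumption.

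At the other end, if $\eta<1/2$ and an example can be relabelled at will, voting removes the noise. Awasthi et al. (2017) showed how adaptive relabelling keeps the average cost low. Repeated labels have also been studied empirically by Sheng et al. (2008), and as a means of quantifying uncertainty by Johnson et al. (2024) and Ahdritz et al. (2025).

These results leave open what can be learned efficiently from a fixed number $k\ge2$ of labels. Voting followed by a one-label algorithm leaves an additive error that does not vanish with $\mathrm{OPT}$, and it guarantees nothing at $\eta=1/2$. We know of no earlier guarantee of the form $O(\mathrm{OPT})+\epsilon$ for any fixed $k$.

We show that $k=2$ gives such a guarantee. In particular, whenever the Bayes classifier is a halfspace, one can efficiently predict an annotator as accurately as a second annotator does. We then determine the best efficient error for every $k$, $\eta$ and value of $\mathrm{OPT}$. The upper bound is an ordinary polynomial-time algorithm that can also be run with statistical queries. The matching lower bound holds in the statistical query model of Kearns (1998).

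Section 2 defines the model and an error curve. Section 3 states that this curve is attainable and optimal. In Section 4 we evaluate it and obtain a strict hierarchy in $k$. Section 5 treats probabilistic decision lists, Section 6 gives numerical values, and Section 7 discusses limitations. All proofs are in the Appendix.

## 2. Repeated Labels and the Error Curve

Throughout, the integer $k\ge1$ and the rational number $\eta\in(0,1/2]$ are fixed and known.

**Definition 2.1.** An *instance* consists of a random nonzero vector $X\in\mathbb R^d$, a halfspace $f(x)=\operatorname{sign}(w\cdot x)$ and a function $\nu:\mathbb R^d\to[0,\eta]$. An example is $(X,Y)$ with $Y=(Y_1,\dots,Y_k)\in\{\pm1\}^k$. Given $X$, the labels are independent, and each differs from $f(X)$ with probability $\nu(X)$. For a classifier $h$, put
$$e_h(x)=P(Y_1\ne h(x)\mid X=x),\qquad \operatorname{err}(h)=E\,e_h(X),\qquad \mathrm{OPT}=E\,\nu(X).$$

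The learner is given $\gamma\in(0,1/2]$ such that $|w\cdot X|\ge\gamma\|w\|\|X\|$ almost surely. Our running times are polynomial in $\log(1/\gamma)$, so this is only a bound on precision. On $B$-bit integer points, after a constant coordinate is appended, every affine halfspace has such a representation with $\log(1/\gamma)=\operatorname{poly}(d,B)$.

A *statistical query* of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $E\,\phi(X,Y)$. We call an algorithm *efficient* if it uses only such queries, and its running time and $1/\tau$ are polynomial in $d$, $\log(1/\gamma)$ and the inverse of its accuracy parameter. By Hoeffding's inequality, it can then be run on polynomially many examples and succeeds with high probability.

Let $J=[0,\eta]\cup[1-\eta,1]$ and $\beta(p)=\min(p,1-p)$.

**Definition 2.2.** A *matched pair* consists of probability measures $\pi_0$ on $[0,\eta]$ and $\pi_1$ on $J$ whose moments of orders $1,\dots,k$ agree. Its *mean* is their common first moment, and its *Bayes error* is $\int\beta\,d\pi_1$. The *error curve* is
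$$F_k(o)=\max\{\text{mean of a matched pair with Bayes error at most } o\},\qquad 0\le o\le\eta .$$

**Remark 2.3.** The curve has the following properties.

1. Only finitely many integrals of continuous functions are involved. By compactness and Carathéodory's theorem, the maximum is attained by finitely supported measures.
2. We have $o\le F_k(o)\le\eta$. The curve is nondecreasing in $o$ and nonincreasing in $k$.
3. Regard $p$ as the probability of the label $+1$. The two measures produce the same law of $k$ labels. Under $\pi_0$, the constant prediction $-1$ is optimal and its error is the mean. Under $\pi_1$, a better prediction may exist, but the labels alone do not reveal this.

**Example 2.4.** Take $\eta=1/2$ and $k=2$. Let $\pi_0$ put masses $0.64$ and $0.36$ on $0$ and $0.5$. Let $\pi_1$ put masses $0.9$ and $0.1$ on $0.1$ and $0.9$. Both have mean $0.18$ and second moment $0.09$. Hence $F_2(0.1)\ge0.18$.

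## 3. The Best Efficient Error

### 3.1 Upper Bound

We begin with a statement about costs that may be negative.

**Theorem 3.1.** *Let $\ell(\sigma,y)\in[-1,1]$ be a known cost of predicting $\sigma\in\{\pm1\}$ when the label vector is $y$. Put $\ell_\sigma(x)=E[\ell(\sigma,Y)\mid X=x]$. Suppose that almost surely*

- *(C1) $\ell_{f(X)}(X)\le0$;*
- *(C2) $\ell_{+1}(X)+\ell_{-1}(X)\ge0$.*

*Then, given $\xi\in(0,1)$, an efficient algorithm finds a classifier $h$ with $E\,\ell(h(X),Y)\le\xi$. No other property of the law of $Y$ given $X$ is needed.*

The proof follows the scheme of Diakonikolas, Gouleakis and Tzamos (2019): minimize a convex surrogate, classify the points of large margin, and repeat. Their surrogate corresponds to the cost $\mathbf 1[y_1\ne\sigma]-\eta$, which grants the same allowance $\eta$ to every point. With two labels, the allowance can follow the unknown local noise. The resulting surrogate need not be convex on a sample, but (C2) makes its expectation convex.

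**Corollary 3.2.** *For $k=2$, an efficient algorithm finds $h$ with*
$$\operatorname{err}(h)\le\frac{P(Y_1\ne Y_2)}{2(1-\eta)}+\epsilon\le\frac{\mathrm{OPT}(1-\mathrm{OPT})}{1-\eta}+\epsilon .$$
*The first inequality also holds when the two labels have different noise functions $\nu_1,\nu_2\le\eta$, with $\operatorname{err}(h)$ averaged over the two labels.*

With a common noise function, the joint law of the two labels is $E[P(Y_1=s\mid X)P(Y_1=t\mid X)]$. After its rows are normalized, this is the association matrix of Huang, Shi and Wang (2011). The disagreement rate $P(Y_1\ne Y_2)$ is the proportional prediction error of Goodman and Kruskal (1954). It is also the limiting nearest neighbor error of Cover and Hart (1967).

For general $k$, we use costs of the form $\prod_i(\mathbf 1[y_i\ne\sigma]-z_i)$.

**Theorem 3.3.** *For every $k$ and $\eta$, an efficient algorithm finds $h$ with*
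$$\operatorname{err}(h)\le F_k(\mathrm{OPT})+\epsilon .$$
*It does not need to know $\mathrm{OPT}$.*

### 3.2 Lower Bound

**Theorem 3.4.** *Fix $o\in(0,\eta]$, $\epsilon\in(0,1)$ and $C\ge1$. For infinitely many $d$, there is a finite family of instances on $\{\pm1\}^d$, each with $\gamma=1/d$ and $\mathrm{OPT}\le o$, with the following property. For every randomized algorithm making at most $d^C$ statistical queries of tolerance $d^{-C}$, there are an instance in the family and valid answers for which its output satisfies*
$$\operatorname{err}(h)\ge F_k(o)-\epsilon$$
*with probability at least $0.9$.*

There is no restriction on the form of $h$ or on the time spent between queries. Thus $F_k(o)$ is the infimum of the errors that efficient algorithms can guarantee when $\mathrm{OPT}\le o$.

## 4. Hierarchy Induced by the Number of Labels

Let $T_n$ be the Chebyshev polynomial of the first kind, and put
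$$P_n(p)=T_n\big(\sqrt{p/\eta}\big)^2=\tfrac12\big(1+T_n(2p/\eta-1)\big).$$
This polynomial has degree $n$, is nonnegative on $[0,1]$, and is at most $1$ on $[0,\eta]$. Define
$$\Delta_k=\max_{1-\eta\le u\le1}\frac{2u-1}{P_k(u)},\qquad \kappa_k=\max_{1-\eta\le u\le1}\frac{2u-1}{u\,P_{k-1}(u)},\qquad \rho_k=\frac1{1-\kappa_k}.$$
Here $\kappa_1=1$ and $\rho_1=\infty$.

**Theorem 4.1.**

1. *$F_1(o)=\eta$.*
2. *$F_2(o)=o(1-o)/(1-\eta)$.*
3. *For every $k$, $\ \sup_{0<o\le\eta}(F_k(o)-o)=\Delta_k$ and $\ \sup_{0<o\le\eta}F_k(o)/o=\rho_k$.*

Part 1 recovers the known one-label threshold. Part 2 shows that the bound of Corollary 3.2 is optimal at every positive value of $\mathrm{OPT}$.

**Corollary 4.2.**

1. *The errors $\rho_k\,\mathrm{OPT}+\epsilon$ (for $k\ge2$) and $\mathrm{OPT}+\Delta_k+\epsilon$ are efficiently attainable. Neither constant can be lowered.*
2. *The sequences $\rho_k$ and $\Delta_k$ strictly decrease, and $\rho_k>1$ and $\Delta_k>0$ for all $k$.*
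3. *If $\eta<1/2$, then $\Delta_k^{1/k}\to\eta/(\sqrt{1-\eta}+\sqrt{1-2\eta})^2$. If $\eta=1/2$, then $k^2\Delta_k\to\max_{t\ge0}(t/\cosh t)^2=0.439\ldots$*

Each additional label therefore helps, and no fixed number gives $\mathrm{OPT}+\epsilon$ for all $\epsilon$. At $\eta=1/2$, a small fixed excess error $\epsilon$ requires about $0.66/\sqrt\epsilon$ labels per example. Estimating the label probability of a single example to within $\epsilon$ would take order $1/\epsilon^2$ labels.

## 5. Probabilistic Decision Lists

The gap $\Delta_k$ can disappear when the noise has structure. Let $\mathcal G$ be a family of $n$ efficiently computable Boolean tests that includes the constant test $1$.

**Definition 5.1.** A *probabilistic decision list* is a sequence $(g_1,r_1),\dots,(g_m,r_m)$ with $g_i\in\mathcal G$, $g_m=1$ and $r_i\in[0,1]$. It sets $p(x)=P(Y_1=1\mid X=x)$ equal to $r_i$, where $i$ is the first index with $g_i(x)=1$.

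The Bayes classifier of such a list is a halfspace in the values of the tests. Kearns and Schapire (1994) learned these lists under every distribution, provided that $|r_i-\omega|$ is nonincreasing for a known $\omega$. With two labels, the greedy method of Rivest (1987) works without an ordering condition.

**Theorem 5.2.** *Given two conditionally independent labels per example from any probabilistic decision list, under any distribution, one can find a list $\hat p$ with $E(\hat p(X)-p(X))^2\le\epsilon$ in time $\operatorname{poly}(n,1/\epsilon)$. Thresholding $\hat p$ at $1/2$ gives error at most $\mathrm{OPT}+2\sqrt\epsilon$.*

## 6. NUMERICAL EXAMPLES

**Example 6.1.** The formulas of Section 4 give the following rounded values.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $\rho_k$ for $\eta=0.5$ | $\infty$ | 2 | 1.220 | 1.097 |
| $\Delta_k$ for $\eta=0.5$ | 0.5 | 0.125 | 0.0516 | 0.0283 |
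| $\rho_k$ for $\eta=0.4$ | $\infty$ | 1.667 | 1.101 | 1.025 |
| $\Delta_k$ for $\eta=0.4$ | 0.4 | 0.0667 | 0.0152 | 0.0041 |

**Example 6.2.** Suppose that a few examples are very ambiguous and most are clear, with $\eta=0.4$ and $\mathrm{OPT}=0.01$. The best efficient guarantee is $0.4$ with one label and $0.0165$ with two. A majority vote of three labels only lowers the noise bound to $0.352$. For large $k$, the noise bound of the vote decays roughly as $0.980^k$, while $\Delta_k$ decays roughly as $0.268^k$.

## 7. CONCLUDING REMARKS

A second label lowers the best efficient approximation ratio for noisy halfspaces from infinity to $1/(1-\eta)$. The gain comes from using disagreement to measure the local noise, and voting discards this information.

The lower bound is proved only for statistical query algorithms. We have not derived the same curve from a cryptographic assumption. Our classifier is a decision list rather than a halfspace, and the exponent of $1/\epsilon$ in Theorem 3.3 grows with $k$. Finally, some independence between the labels is necessary, since identical copies of a label reduce to the case $k=1$.

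## APPENDIX

**Proof of Theorem 3.1:**

Put $a=(\ell_{+1}+\ell_{-1})/2$ and $b=(\ell_{-1}-\ell_{+1})/2$, so that $\ell_\sigma=a-\sigma b$. The hypotheses give
$$0\le a\le fb,\qquad a+|b|\le1. \tag{1}$$
Every quantity estimated below has the form $E[g_1a+g_2b]$ for known functions $g_1,g_2$ of $X$ bounded by $1$. Replacing $\ell_\sigma(X)$ by $\ell(\sigma,Y)$ turns it into a statistical query. Set
$$\delta=\xi/3,\qquad \lambda=\delta/(4d),\qquad \theta=\delta\lambda/8,\qquad j^*=\lceil2\log_2(1/\gamma)\rceil .$$
The algorithm maintains the set $R$ of unclassified points, initially the whole space. A round has three steps. Write $\alpha=E[\mathbf 1_Ra]$.

*(i) Rescaling.* This step is a regularized, weighted form of the iteration of Tyler (1987). Related rescalings appear in Dunagan and Vempala (2008) and in Diakonikolas, Kane and Tzamos (2021).

Start with $M_0=I$. For $j=0,\dots,j^*$, define
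$$X_j=\frac{M_jX}{\|M_jX\|},\qquad w_j=\frac{M_j^{-\top}w}{\|M_j^{-\top}w\|},\qquad \Sigma_j=E[\mathbf 1_R\,a\,X_jX_j^\top].$$
The vectors $w_j$ are used only in the analysis. Estimate the entries of $\Sigma_j$ symmetrically to within $\lambda/(4d)$, and add $(\lambda/2)I$. The result lies between $\Sigma_j+(\lambda/4)I$ and $\Sigma_j+(3\lambda/4)I$. Rounding its inverse square root gives a positive definite rational matrix $N_j$ of polynomial size with
$$\Sigma_j\preceq N_j^{-2}\preceq\Sigma_j+\lambda I .$$
Put $M_{j+1}=N_jM_j$.

We claim that if $\alpha\ge\delta$, then
$$w_j^\top\Sigma_jw_j>\lambda\quad\text{for some } j\le j^*. \tag{2}$$
Let $E'$ denote expectation under the density $\mathbf 1_Ra/\alpha$, and put $\Phi_j=E'\log_2(w_j\cdot X_j)^2$. Then $\Phi_0\ge-j^*$ and $\Phi_j\le0$ for all $j$. Moreover,
$$(w_{j+1}\cdot X_{j+1})^2=\frac{(w_j\cdot X_j)^2}{\|N_j^{-1}w_j\|^2\,\|N_jX_j\|^2}.$$
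We have $E'\|N_jX_j\|^2=\operatorname{tr}(N_j\Sigma_jN_j)/\alpha\le d/\delta$. If $w_j^\top\Sigma_jw_j\le\lambda$, then also $\|N_j^{-1}w_j\|^2\le2\lambda$. Since $2\lambda d/\delta=1/2$, Jensen's inequality then gives $\Phi_{j+1}\ge\Phi_j+1$. This cannot hold for all $j=0,\dots,j^*$, which proves (2).

*(ii) Convex minimization.* For each $j\le j^*$, consider on the unit ball the function
$$\Psi_j(v)=E\big[\mathbf 1_R\big((1-\delta)\,a\,|v\cdot X_j|-b\;v\cdot X_j\big)\big].$$
By (1) it is convex, and it has the subgradient
$$E\big[\mathbf 1_R\big((1-\delta)\,a\operatorname{sign}(v\cdot X_j)-b\big)X_j\big]$$
of norm at most $1$. Estimate subgradients to within $\theta/2$ in norm, and run projected subgradient descent for $O(\theta^{-2})$ steps. The estimation errors add at most $\theta$ to the usual bound, so the average iterate $v_j$ satisfies $\Psi_j(v_j)\le\min\Psi_j+2\theta$.

The sign of $w_j\cdot X_j$ is $f(X)$, and $|w_j\cdot X_j|\le1$. Hence (1) gives
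$$\Psi_j(w_j)\le-\delta\,E[\mathbf 1_Ra\,|w_j\cdot X_j|]\le-\delta\,w_j^\top\Sigma_jw_j .$$
For an index satisfying (2), it follows that $\Psi_j(v_j)\le-6\theta$.

*(iii) Adding a rule.* Let $K=\lceil1/\theta\rceil$. For each $j$ and each $t\in\{0,1/K,\dots,(K-1)/K\}$, estimate to within $\theta$ the quantity
$$G_j(t)=E\big[\mathbf 1_R\,\mathbf 1[|v_j\cdot X_j|>t]\,\big((1-\delta)a-b\operatorname{sign}(v_j\cdot X_j)\big)\big].$$
If some estimate is at most $-4\theta$, choose one such pair $(j,t)$. Set $h=\operatorname{sign}(v_j\cdot X_j)$ on $R\cap\{|v_j\cdot X_j|>t\}$, remove this set from $R$, and begin a new round. Otherwise stop, and label all of $R$ by the sign of an estimate of $E[\mathbf 1_Rb]$ of tolerance $\delta$.

The average of $\mathbf 1[|v_j\cdot X_j|>t]$ over the grid is within $1/K$ of $|v_j\cdot X_j|$. So the average of $G_j(t)$ is at most $\Psi_j(v_j)+\theta$. If $\alpha\ge\delta$, some $G_j(t)$ is therefore at most $-5\theta$, and the algorithm does not stop.

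An accepted rule has $G_j(t)\le-3\theta$. The set $R'$ that it removes thus has probability at least $3\theta$, so there are $O(1/\theta)$ rounds. Also $E[\mathbf 1_{R'}(a-hb)]\le\delta\,P(X\in R')$. The final set $R$ has $\alpha<\delta$ and $E[\mathbf 1_Rhb]\ge-\delta$. Summing over all these sets gives $E[a-hb]\le3\delta=\xi$. $\square$

**Proof of Corollary 3.2:**

Let $I_i=\mathbf 1[y_i\ne\sigma]$ and take $\ell(\sigma,y)=I_1I_2-\eta(I_1+I_2)/2$. Then
$$\ell_f=\nu_1\nu_2-\eta(\nu_1+\nu_2)/2\le0,\qquad \ell_{+1}+\ell_{-1}=\tfrac12+\tfrac12(1-2\nu_1)(1-2\nu_2)-\eta\ge0 .$$
So Theorem 3.1 applies. The identity
$$\ell(\sigma,y)=(1-\eta)\frac{I_1+I_2}{2}-\frac12\mathbf 1[y_1\ne y_2]$$
gives the first inequality with $\xi=\epsilon/2$. When $\nu_1=\nu_2=\nu$, Jensen's inequality gives $P(Y_1\ne Y_2)=2E[\nu(1-\nu)]\le2\,\mathrm{OPT}(1-\mathrm{OPT})$. $\square$

**Proof of Theorem 3.3:**

Call $Z(p)=\prod_{i=1}^k(p-z_i)$ *admissible* if all $z_i$ lie in $[0,\eta]$, the root $\eta$ has odd multiplicity, and every root in $(0,\eta)$ has even multiplicity. Such a polynomial is nonpositive on $[0,\eta]$.

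*(i) Admissible polynomials give valid costs.* Take $\ell(\sigma,y)=\prod_i(\mathbf 1[y_i\ne\sigma]-z_i)\in[-1,1]$. Conditional independence gives $\ell_{h(x)}(x)=Z(e_h(x))$ for every $h$. Condition (C1) holds because $Z(\nu)\le0$. Since $\nu,z_i\le1/2$, we have $|\nu-z_i|\le1-\nu-z_i$. Hence $|Z(\nu)|\le Z(1-\nu)$, which gives (C2). By Theorem 3.1, we can find $h$ with $E\,Z(e_h)\le\xi$.

*(ii) Admissible majorants.* We claim that if $A$ has degree at most $k$ and $A\le0$ on $[0,\eta]$, then $A\le cZ$ on $[0,1]$ for some admissible $Z$ and some $c\ge0$. This is close to the representation of positive polynomials by Karlin and Shapley (1953), and we prove it directly.

Consider the polynomials $B$ of degree at most $k$ with $B\ge A$ on $[0,1]$ and $B\le0$ on $[0,\eta]$. They form a nonempty compact set. Choose one that maximizes $\int_0^1B$. If $B=0$, take $c=0$. Otherwise write $B=ZH$, where $Z$ is monic with all its roots in $[0,\eta]$ and $H$ has no root there. Roots in $(0,\eta)$ have even multiplicity, since $B$ does not change sign there.

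Suppose that the multiplicity of $\eta$ is even, possibly zero. Then $Z\ge0$ on $[0,1]$ and $H<0$ on $[0,\eta]$. For small $t>0$, the polynomial $B+tZ$ contradicts maximality.

So the multiplicity is odd. Then $H>0$ on $[0,\eta]$ and $(p-\eta)Z\ge0$ on $[0,1]$. If $\deg Z<k$, then $B+t(p-\eta)Z$ contradicts maximality for small $t>0$. Hence $Z$ is admissible and $H$ is a positive constant.

*(iii) Duality.* Let $\delta=\min(\epsilon/7,\eta)$ and $o=\max(\mathrm{OPT},\delta)$. By definition,
$$F_k(o)=\max_{\pi_0,\pi_1}\ \inf_{\deg A\le k,\ \rho\ge0}\Big\{\int\big(p-A(p)-\rho(\beta(p)-o)\big)\,d\pi_1+\int A\,d\pi_0\Big\},$$
where $\pi_0$ and $\pi_1$ now range over all probability measures on $[0,\eta]$ and $J$. These pairs form a weakly compact convex set. The expression is continuous and affine in each of $(\pi_0,\pi_1)$ and $(A,\rho)$. The minimax theorem therefore provides $A$ and $\rho$ for which it is at most $F_k(o)+\delta$ for all pairs.

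Add a constant to $A$ so that its maximum on $[0,\eta]$ is zero. Taking point masses and applying (ii), we obtain
$$p\le cZ(p)+\rho(\beta(p)-o)+F_k(o)+\delta\qquad\text{for all } p\in J. \tag{3}$$
At $p=0$ this gives $\rho o\le1$, so $\rho\le1/\delta$. On $[0,\eta]$ it then gives $|cZ|\le2/\delta$. A monic polynomial of degree $k$ has maximum modulus at least $2(\eta/4)^k$ on $[0,\eta]$. Thus $c\le(4/\eta)^k/\delta$.

*(iv) The algorithm.* Put $\xi=\delta^2(\eta/4)^k$ and $K=\lceil k/\xi\rceil$, so that $c\xi\le\delta$. Run (i) for every admissible polynomial whose roots are multiples of $\eta/K$. There are at most $(K+1)^k$ of them. Estimate the error of each output to within $\delta$, and return the best.

Rounding the roots of $Z$ down to this grid gives an admissible $Z'$ with $|Z-Z'|\le\xi$ on $[0,1]$. The classifier $h$ found for $Z'$ satisfies $c\,E\,Z(e_h)\le2\delta$. Also $e_h(x)\in J$ and $\beta(e_h(x))=\nu(x)$. Substituting $p=e_h(X)$ in (3) and taking expectations gives $\operatorname{err}(h)\le F_k(o)+3\delta$.

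Theorem 4.1, whose proof is independent of this one, shows that $F_1$ is constant and that $F_k(\delta)\le F_2(\delta)\le2\delta$ for $k\ge2$. In both cases $F_k(o)\le F_k(\mathrm{OPT})+2\delta$. The final selection costs another $2\delta$, so the error is at most $F_k(\mathrm{OPT})+7\delta$. $\square$

**Proof of Theorem 3.4:**

As in Diakonikolas and Kane (2022) and Nasser and Tiegel (2022), we hide a polynomial threshold function whose degree is much smaller than the number of matched moments. The use of Gaussian quadrature in such lower bounds is due to Diakonikolas, Kane and Stewart (2017). The embedding into sets with small intersections follows Dachman-Soled et al. (2015). Our construction places the two members of a matched pair on different quadrature nodes.

*(i) The pair.* Take a finitely supported pair attaining $F_k(o)$. Mix each member, with weight $\epsilon$, with the uniform law on a set $V$ of $k+1$ points in $[0,o/2]$. This gives a matched pair $(\pi_0,\pi_1)$ whose members both give positive mass to every point of $V$. Its mean $m$ is at least $F_k(o)-\epsilon/2$. Its Bayes error is at most $o-\zeta$, where $\zeta=\epsilon o/2$. Write $m_0=1,m_1,\dots,m_k$ for the common moments.

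*(ii) Quadrature.* For $q\ge2$, Gauss–Hermite quadrature is a probability measure with positive weights on the $q$ zeros of the Hermite polynomial $He_q$. It has the standard normal moments up to order $2q-1$. The function $g=e^{-t^2/4}He_q$ solves
$$g''+(q+\tfrac12-t^2/4)g=0 .$$
By Sturm's comparison theorem, its zeros are at least $\pi/\sqrt{q+1/2}$ apart.

Call a node *central* if $|t|\le\zeta^{-1/2}$. There are $O(\sqrt{q/\zeta})$ central nodes. By Chebyshev's inequality, the other nodes have total weight at most $\zeta$.

Draw $t$ from the quadrature measure. Then draw $p$ from $\pi_1$ if $t$ is central, and from $\pi_0$ otherwise. The law of $(t,p)$ has finitely many atoms $(t_l,p_l)$, with weights $\omega_l>0$. For a standard normal variable $\mathcal N$,
$$\sum_l\omega_l\,t_l^i\,p_l^j=E[\mathcal N^i]\,m_j\quad(0\le i<q,\ 0\le j\le k),\qquad \sum_l\omega_l\beta(p_l)\le o-\zeta/2. \tag{4}$$
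Atoms with $p_l>1/2$ occur only at central nodes. Their number is at most some integer $r\ge1$ with $r=O(\sqrt q)$, where the constant does not depend on $q$. Fix $q$ so large that $q>6Cr$.

*(iii) Separating the atoms.* Let $U_s$ be the sum of $s$ independent uniform signs, divided by $\sqrt s$. For large $s$, choose pairwise distinct points $t_l'$ in the support of $U_s$ such that $t_l'\to t_l$ as $s\to\infty$. We seek weights $\omega_l'$ with
$$\sum_l\omega_l'\,(t_l')^i\,p_l^j=E[U_s^i]\,m_j\qquad(0\le i<q,\ 0\le j\le k). \tag{5}$$
Keep $\omega_l'=\omega_l$ when $p_l\notin V$. Then (5) is a square linear system in the remaining $q(k+1)$ weights.

As $s\to\infty$, its matrix tends to a tensor product of two invertible Vandermonde matrices, and $E[U_s^i]\to E[\mathcal N^i]$. By (4), the system is solvable for large $s$ and $\omega_l'\to\omega_l$. Fix $s\ge q$ for which all $\omega_l'$ are positive and $\sum_l\omega_l'\beta(p_l)\le o$. The equation with $i=j=0$ says that the weights sum to one.

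*(iv) The instances.* Let $n\ge s$ be a prime and put $N=sn$. From here on only $n$ grows. For $S\subseteq[N]$ of size $s$ and $z\in\{\pm1\}^N$, put $t_S(z)=\sum_{i\in S}z_i/\sqrt s$. Define a law $D_S$ as follows. Draw $l$ with probability $\omega_l'$, draw $z$ uniformly subject to $t_S(z)=t_l'$, and draw $k$ independent labels, each equal to $+1$ with probability $p_l$. The points $t_l'$ are distinct, so $z$ determines $l$ and the labels are independent given $z$.

Let $x\in\{\pm1\}^d$ list the multilinear monomials of degree at most $2r$ in $z$. Then $N\le d=O(n^{2r})$, and $x$ determines $z$. Each $\sqrt s\,t_l'$ is an integer. So the polynomial
$$1-2\prod_{l:\,p_l>1/2}\Big(\sum_{i\in S}z_i-\sqrt s\,t_l'\Big)^2$$
equals $1$ on the levels with $p_l>1/2$ and is at most $-1$ elsewhere. It equals $w\cdot x$ for a vector $w$ whose norm does not depend on $n$. Since $\|x\|=\sqrt d$, the value $\gamma=1/d$ is valid for large $n$. The noise at level $l$ is $\beta(p_l)\le\eta$. Thus $D_S$ is an instance with $\mathrm{OPT}\le o$.

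*(v) Orthogonality.* Under the reference law $D_0$, let $z$ be uniform, and let the labels be generated from an independent $p\sim\pi_0$. Since $m\le1/2$, every classifier has error at least $m$ under $D_0$.

Use the inner product $\langle\phi,\psi\rangle=E_z\sum_y\phi(z,y)\psi(z,y)$ with $z$ uniform. Let $\psi_S$ be the difference between the densities of $D_S$ and $D_0$, so that
$$E_{D_S}\phi-E_{D_0}\phi=\langle\phi,\psi_S\rangle .$$
The norm of $\psi_S$ depends on neither $S$ nor $n$.

The probability of a label vector $y$ is a polynomial of degree $k$ in $p$. By (5), the function $\psi_S(\cdot,y)$ is therefore orthogonal to $t_S^i$ for all $i<q$. It depends only on the coordinates in $S$ and is symmetric in them. The sum of all multilinear monomials of degree $i$ in those coordinates is a polynomial of degree $i$ in $t_S$. Hence all Fourier coefficients of $\psi_S(\cdot,y)$ of degree below $q$ vanish. It follows that $\langle\psi_S,\psi_{S'}\rangle=0$ whenever $|S\cap S'|<q$.

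Identify $[N]$ with $\{1,\dots,s\}\times\mathbb F_n$. The graphs of the polynomials of degree below $q$ over $\mathbb F_n$ form $n^q$ sets of size $s$ whose pairwise intersections have size below $q$. These sets index our family.

*(vi) The queries.* Every query has $\|\phi\|^2\le2^k$. By Bessel's inequality, $|\langle\phi,\psi_S\rangle|>d^{-C}$ for only $O(d^{2C})$ sets $S$ in the family.

Fix the random bits of the algorithm and answer every query with its expectation under $D_0$. Count the error indicator of its output $h$ as one more query. The fraction of sets $S$ for which some answer is invalid is
$$O(d^{3C}/n^q)=O(n^{6Cr-q}),$$
which tends to zero. For every other $S$ and large $n$, we have $\operatorname{err}(h)\ge m-d^{-C}\ge F_k(o)-\epsilon$.

Let the oracle for $D_S$ return the $D_0$ expectation whenever that answer is valid. Averaging over the random bits gives one set $S$ for which the bound holds with probability at least $0.9$. $\square$

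**Proof of Theorem 4.1:**

Write $m$ for the mean of a matched pair, $\bar\beta$ for its Bayes error, and $[p]$ for the point mass at $p$.

(1). The pair $\pi_0=[\eta]$, $\pi_1=(1-\eta)[0]+\eta[1]$ has $m=\eta$ and $\bar\beta=0$.

(2). If $\bar\beta\le o$, then Jensen's inequality gives
$$(1-\eta)m\le\int p(1-p)\,d\pi_0=\int\beta(1-\beta)\,d\pi_1\le o(1-o).$$
Conversely, $m=o(1-o)/(1-\eta)$ lies in $[o,\eta]$. Take $\pi_0$ on $\{0,\eta\}$ and $\pi_1$ on $\{o,1-o\}$, both with mean $m$. The integral of $p(1-p)$ is $o(1-o)$ under both, so the pair is matched, and $\bar\beta=o$.

(3). The ratio for $k=1$ follows from (1). For $k\ge2$ and $u\ge\eta$, we have $P_{k-1}(u)\ge u/\eta$, so $\kappa_k\le\eta<1$.

On $J$, the function $p-\beta(p)=\max(2p-1,0)$ is at most $\Delta_kP_k(p)$ and at most $\kappa_k\,pP_{k-1}(p)$. Both bounds have degree $k$, so their integrals under $\pi_1$ and $\pi_0$ agree. Since $P_n\le1$ on $[0,\eta]$, we obtain $m-\bar\beta\le\Delta_k$ and $m-\bar\beta\le\kappa_km$. These are the two upper bounds.

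For the lower bounds, take $n\ge1$, nodes $\eta\ge c_0>\dots>c_n\ge0$, and $u\in[1-\eta,1]$ with $u>1/2$. Let $L_j$ be the value at $u$ of the $j$th Lagrange basis polynomial for these nodes. Its sign is $(-1)^j$. By the interpolation formula, the measures
$$\mu_0=\sum_{j\text{ even}}|L_j|\,[c_j],\qquad \mu_1=[u]+\sum_{j\text{ odd}}|L_j|\,[c_j]$$
have the same moments of orders $0,\dots,n$. Let $W$ be their common mass. For $c_j=\eta\cos^2(j\pi/(2n))$, the value $P_n(c_j)$ is $1$ for even $j$ and $0$ for odd $j$. Integrating $P_n$ then gives $W=P_n(u)$.

With $n=k$, the pair $(\mu_0/W,\mu_1/W)$ is matched and has $m-\bar\beta=(2u-1)/P_k(u)$. Maximizing over $u$ gives $\Delta_k$. If this pair has $\bar\beta=0$, let $o$ decrease to zero.

With $n=k-1\ge1$, move $c_n$ from $0$ to a small positive value, so that $W$ is arbitrarily close to $P_{k-1}(u)$. For small $t>0$, let $\pi_i$ be the measure $t\,\mu_i(dp)/p$, completed to a probability measure by mass at $0$. The moments of orders $1,\dots,k$ agree, and
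$$m=tW,\qquad m-\bar\beta=t(2u-1)/u .$$
Hence $m/\bar\beta$ can be made arbitrarily close to $\rho_k$. $\square$

**Proof of Corollary 4.2:**

Part 1 follows from Theorems 3.3, 3.4 and 4.1. For part 2, the maxima defining $\Delta_k$ and $\kappa_k$ are positive and are attained at points $u>1/2\ge\eta$. At such points $P_{n+1}(u)>P_n(u)$.

For part 3 with $\eta<1/2$, use
$$\frac{1-2\eta}{P_k(1-\eta)}\le\Delta_k\le\frac1{P_k(1-\eta)}$$
and the limit $T_k(z)^{1/k}\to z+\sqrt{z^2-1}$ for $z>1$.

For $\eta=1/2$, substitute $2u=\cosh^2(t/k)$. Then $k^2\Delta_k$ is the maximum of $(k\sinh(t/k)/\cosh t)^2$ over $t\ge0$ with $\cosh(t/k)\le\sqrt2$. On this range $k\sinh(t/k)\le\sqrt2\,t$, and $k\sinh(t/k)\to t$ uniformly on bounded sets. The limit follows. $\square$

**Proof of Theorem 5.2:**

Let $\tau=\epsilon/(3n)$ and $B_i=\mathbf 1[Y_i=1]$. Let $R$ be the set on which all tests chosen so far vanish. For each unused test $g$ and each $r$ in a grid on $[0,1]$ of mesh at most $\tau$, estimate to within $\tau$ the quantity
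$$E[\mathbf 1_R\,g\,(B_1-r)(B_2-r)]=E[\mathbf 1_R\,g\,(p-r)^2].$$
Append the pair $(g,r)$ with the smallest estimate. Stop when the constant test is chosen.

In any round, let $g_i$ be the first unused test of the target list. All earlier tests vanish on $R$, so $p=r_i$ on $R\cap\{g_i=1\}$. Some candidate therefore has value at most $\tau$, and the chosen one has value at most $3\tau$. There are at most $n$ rounds, and their regions partition the space. Hence $E(\hat p-p)^2\le3n\tau=\epsilon$. The excess error of the thresholded list is at most $2E|\hat p-p|\le2\sqrt\epsilon$. $\square$
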